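\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Da}{D^{\mathrm a}}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A Robust Generalized Chinese Remainder Theorem with One Adaptive Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust generalized Chinese remainder theorem (CRT) estimates two integers from their unordered and erroneous remainders modulo $Mm_1,\ldots,Mm_K$. For pairwise co-prime $m_k\le m$ fixed in advance, its dynamic range is at most $2Mm^{\lceil K/2\rceil}$. In this paper, we allow each modulus to depend on the residue sets already observed. All asymptotic results are for $m\to\infty$ with the other parameters fixed and $K\ge2$. We prove that, for a remainder error bound below $M/8$, the largest dynamic range becomes $(2^{1-K}+o(1))Mm^K$. It is attained, with a closed-form reconstruction, by adapting only the last modulus. For $L$ integers and an error bound below $M/(4L)$, the largest dynamic range is $(\mu_{L,K}+o(1))Mm^K$, where $\mu_{L,K}>0$ is defined by an extremal problem of lonely runner type. For any fixed error bound, we determine the range asymptotically within a factor $36^{K-1}$.
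\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{T}{he} generalized Chinese remainder theorem (CRT) recovers several integers from their residue sets, which list the remainders for each modulus without saying which integer each remainder came from. The problem goes back to Arazi \cite{arazi}, and it arises when several frequencies are measured by samplers running far below the Nyquist rate \cite{xia}. Its main parameter is the dynamic range, the length of the interval in which the integers can be told apart. Lower bounds were given in \cite{xia}, \cite{liao}. For two integers and pairwise co-prime moduli, the exact value was found in \cite{wang}.

Remainder errors are usually handled by using moduli $Mm_1,\ldots,Mm_K$ with a common factor $M$ and pairwise co-prime $m_k$. A single integer then tolerates errors below $M/4$ \cite{closed}. Li, Xia, Wang, and Wang \cite{li} gave a robust reconstruction of two integers for errors below $M/8$. For $K\ge3$ and all $m_k\ge 3$, they also showed that the error-free dynamic range is $Md$, where
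\begin{equation}\label{d}
d=\min_{I\subseteq\{1,\ldots,K\}}\Big\{\prod_{k\in I}m_k+\prod_{k\notin I}m_k\Big\}.
\end{equation}
For $L$ integers, the error bound $M/(4L)$ was obtained in \cite{xiao1}. Errors below $M/4$ are allowed in \cite{xiao2}, with reconstruction errors below $3M/4$, on a range of about $M$ times the product of the $\lceil K/L\rceil$ smallest $m_k$. The exact tradeoff between range and error for one integer is studied in \cite{guo}. In these works, all the moduli are chosen before any remainder is seen.

If $m_k\le m$ for all $k$, then $d\le 2m^{\lceil K/2\rceil}$, so the second integer costs about half of the samplers. However, Corollary 1 of \cite{li} shows that two integers with different remainders modulo $M$ are determined in the whole range $Mm_1\cdots m_K$. The loss is thus caused by pairs that are badly placed relative to the moduli. This suggests a question that does not appear to have been asked. If a sampler may be tuned after the earlier ones have been read, how large can the dynamic range be?

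In this paper, we answer this question for $m\to\infty$, with $K\ge2$, $L$, $M$, and the error bound $\tau$ fixed. For two integers and $\tau<M/8$, the answer is $(2^{1-K}+o(1))Mm^K$, with reconstruction errors at most $\tau$. It suffices to adapt the last modulus, and adapting all of them does not improve the constant. When only the last modulus is adapted, a stored list of order $\log m$ values for it is both sufficient and necessary to come within a given fraction of this range. For $L$ integers and $\tau<M/(4L)$, the answer is $(\mu_{L,K}+o(1))Mm^K$, where $\mu_{L,K}$ is a constant of lonely runner type. For $K=2$ it equals $1/2$, $1/4$, and $1/7$ for two, three, and four integers. The order $Mm^K$ persists for every fixed $\tau$. When $K=L=2$ and $8\mid M$, the constant falls from $1/2$ to $1/3$ exactly at $\tau=M/8$.

Several of the ideas we use come from other areas. Adaptive sampling rates appear in sparse Fourier algorithms \cite{lawlor}, which also use the phases of time-shifted samples. Choosing a prime or a multiplier that avoids collisions is standard in hashing \cite{fks} and sparse interpolation \cite{garg}. The usual count of bad primes applies here too, but it loses a factor of order $\log m$. To obtain the exact constant, we use the estimate of Bourgain and Garaev for short Kloosterman sums \cite{bg}. Our closed-form algorithm turns a subset sum problem into a binary expansion by a modular multiplication, as in the knapsack of Merkle and Hellman \cite{mh}. Cutting the circle of common remainders at a gap is taken from \cite{li}, \cite{xiao1}.

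Section \ref{sec2} formulates the problem. Section \ref{sec3} proves an upper bound for all adaptive schemes. Section \ref{sec4} gives the matching scheme and the algorithm for two integers. Section \ref{sec5} treats the error bound $M/8$ and the amount of feedback, and Section \ref{sec6} concludes.

\section{Problem Description}\label{sec2}

Consider a sum of $L$ complex sinusoids with distinct integer frequencies $N_1,\ldots,N_L$. When it is sampled at $M_k$ Hz, the peaks of the $M_k$-point discrete Fourier transform show these frequencies modulo $M_k$, unordered and displaced by noise. As in \cite{li}, only the positions of the peaks are used. The frequencies are assumed not to change between observations.

Fix integers $L\ge2$, $K\ge2$, $M\ge1$ and a real $\tau\ge0$, and put $n=K-1$. Write $\Z_D=\{0,\ldots,D-1\}$. Let $\langle y\rangle_C\in[0,C)$ be the remainder of a real $y$ modulo $C$, let $[y]$ be an integer nearest to $y$, and let $\|y\|=|y-[y]|$. An $L$-set is a set of $L$ elements. The moduli are $M_k=Mm_k$ with integers $1\le m_k\le m$, which need not be co-prime. For an unknown $L$-set $\mathcal A=\{N_1,\ldots,N_L\}$, the $k$th observation is
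\[
\tilde R_k=\{\tilde r_{1,k},\ldots,\tilde r_{L,k}\},\qquad
\tilde r_{l,k}=\langle N_l+\Delta r_{l,k}\rangle_{M_k},\qquad |\Delta r_{l,k}|\le\tau .
\]
Neither the order nor the multiplicities of its elements are known.

\begin{definition}
An \emph{adaptive scheme} chooses each $m_k$ as a function of $\tilde R_1,\ldots,\tilde R_{k-1}$, and outputs a set of reals as a function of $\tilde R_1,\ldots,\tilde R_K$. It is \emph{robust on $\Z_D$} if, for every $L$-set $\mathcal A\subseteq\Z_D$ and all admissible errors, the output can be written as $\{\hat N_1,\ldots,\hat N_L\}$, repetitions allowed, with $|\hat N_l-N_l|\le\tau$ for all $l$. The \emph{adaptive dynamic range} $\Da_L(m,\tau)$ is the largest $D$ for which such a scheme exists.
\end{definition}

For $\tau=0$, robustness means exact reconstruction. Throughout, $o(1)$ refers to $m\to\infty$.

The answer will be expressed by the following constants. For finite sets $H_1,\ldots,H_n\subset\Z$ containing $0$, let
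\[
\lambda(H_1,\ldots,H_n)=\max_{\theta\in\R^n}\ \min_{0\ne h\in H_1\times\cdots\times H_n}\|h\cdot\theta\|,
\]
where an empty minimum is $1/2$. Enlarging the sets cannot increase $\lambda$.

\begin{definition}
The constant $\mu_{L,K}$ is the infimum of $\lambda(E_1-E_1,\ldots,E_n-E_n)$ over all $L$-sets $E_k\subset\Z$. For $J\ge1$, the constant $\kappa_{J,K}$ is the infimum of $\lambda(H_1,\ldots,H_n)$ over all sets $H_k=-H_k$ that contain $0$ and have at most $J$ positive elements.
\end{definition}

For instance, $\mu_{L,2}$ is the largest distance by which any $L$ runners with distinct integer speeds, starting together on a unit circle, are at some moment all separated from one another.

\begin{lemma}\label{const}
Let $b_L=\lfloor(L+1)^2/4\rfloor$.

\noindent 1) We have $\kappa_{J,K}\ge(2J+1)^{-n}$ and $(L^2-L+1)^{-n}\le\mu_{L,K}\le b_L^{-n}$.

\noindent 2) We have $\mu_{2,K}=2^{1-K}$.

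\noindent 3) We have $\kappa_{2,2}=1/3$, $\kappa_{3,2}=\mu_{3,2}=1/4$, and $\kappa_{6,2}=\mu_{4,2}=1/7$.
\end{lemma}

\begin{IEEEproof}
1) Put $\gamma=(2J+1)^{-n}$. For each $h\ne0$, the set of $\theta\in[0,1)^n$ with $\|h\cdot\theta\|<\gamma$ has measure $2\gamma$. Up to sign there are fewer than $1/(2\gamma)$ vectors $h$, so some $\theta$ avoids all these sets. The difference set of an $L$-set has at most $\binom L2$ positive elements, so $\mu_{L,K}\ge\kappa_{\binom L2,K}$. This proves both lower bounds.

For any $\theta$ and any integer $b\ge2$, two of the $b^n$ numbers $g\cdot\theta$, $g\in\Z_b^n$, are within $b^{-n}$ of each other modulo $1$. Hence
\begin{equation}\label{dir}
\lambda(H_1,\ldots,H_n)\le b^{-n}\quad\text{if every $H_k$ contains }\{1-b,\ldots,b-1\}.
\end{equation}
With $a=\lfloor(L+1)/2\rfloor$, the differences of the $L$-set
\begin{equation}\label{ruler}
E=\{0,1,\ldots,a-1\}\cup\{2a-1,3a-1,\ldots,(L+1-a)a-1\}
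\end{equation}
include $0,\ldots,b_L-1$. This gives the upper bound.

2) If $H_k=\{0,\pm a_k\}$ with $a_k\neq0$, take $\theta_k=2^{-k}/a_k$. For $h\ne0$, the number $h\cdot\theta$ is a nonzero multiple of $2^{-n}$ of absolute value less than $1$. Thus $\mu_{2,K}\ge2^{-n}$, and $b_2=2$ gives equality.

3) The lonely runner conjecture is known for $J\le6$ speeds (see \cite{bs} and its references): for any $J$ positive integers $h_i$, there is a real $\theta$ with all $\|h_i\theta\|\ge1/(J+1)$. With (\ref{dir}), this gives $\kappa_{J,2}=1/(J+1)$ for $J\le6$. Applying (\ref{dir}) to the difference sets of $\{0,1,3\}$ and $\{0,1,4,6\}$ gives $\mu_{3,2}\le1/4$ and $\mu_{4,2}\le1/7$.
\end{IEEEproof}

\section{An Upper Bound on the Adaptive Dynamic Range}\label{sec3}

Given a scheme, call two $L$-sets \emph{confusable} if, with admissible errors, they can produce the same moduli and observations, while their largest elements differ by more than $2\tau$. The largest output cannot be within $\tau$ of both. Hence the scheme is not robust on any $\Z_D$ containing two confusable sets.

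We present the scheme with prescribed residue sets and construct confusable sets after it has chosen its last modulus. Since its moduli may share factors, we make all the prescribed remainders highly divisible.

Let $w=\lfloor\tau/M\rfloor$. Given $0<\gamma\le1$, fix a multiple $Z>2w$ of $\lfloor1/\gamma\rfloor!$. Call a sequence $m_1,\ldots,m_j$ \emph{regular} if its terms lie in $(\gamma m,m]$ and the greatest common divisor (gcd) of any two terms divides $Z$. For a regular sequence, any system of congruences modulo the $m_k$ whose right sides are multiples of $Z$ is solvable, by the CRT for non-co-prime moduli.

\begin{lemma}\label{adv}
Fix $\gamma$, $Z$ as above and $L$-sets $E_1,\ldots,E_n\subset\Z$. Suppose that, for all large $m$, every regular sequence $m_1,\ldots,m_K$ admits a multiple $\delta$ of $m_K$ with $0<\delta\le\gamma m^K$ and
\begin{equation}\label{delta}
\delta\equiv Zh_k+w_k \pmod{m_k},\qquad h_k\in E_k-E_k,\quad |w_k|\le w,\quad k=1,\ldots,n.
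\end{equation}
Then $\Da_L(m,\tau)\le M(\gamma m^K+3m^{K-1})$ for all large $m$.
\end{lemma}

The proof is given in Appendix A.

\begin{theorem}\label{upper}
For every fixed $\tau\ge0$,
\[
\frac{\Da_L(m,\tau)}{Mm^K}\le\min\Big\{\mu_{L,K},\ \big(b_L(1+\lfloor\tau/M\rfloor)\big)^{1-K}\Big\}+o(1).
\]
\end{theorem}

\begin{IEEEproof}
For the first bound, take any $L$-sets $E_k$ and let $\gamma=\lambda(E_1-E_1,\ldots,E_n-E_n)$, which is positive by Lemma \ref{const}. Let $m_1,\ldots,m_K$ be regular, with least common multiple $\Lambda$. For each $k\le n$, choose $y_k$ congruent to $Z$ modulo $m_k$ and to $0$ modulo the other $K-1$ terms. By the definition of $\lambda$, some nonzero $h\in\prod_k(E_k-E_k)$ has $\|\sum_kh_ky_k/\Lambda\|\le\gamma$. So there is an integer
\[
\delta\equiv\sum_kh_ky_k\pmod\Lambda,\qquad|\delta|\le\gamma\Lambda\le\gamma m^K.
\]
Then $m_K\mid\delta$ and $\delta\equiv Zh_k\pmod{m_k}$. For large $m$, a nonzero $Zh_k$ is not divisible by $m_k$, so $\delta\ne0$. Changing the sign of $h$ if necessary, we have $\delta>0$. Apply Lemma \ref{adv} and take the infimum over the $E_k$.

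For the second bound, let every $E_k$ be the set (\ref{ruler}) and let $\gamma=(b_L(w+1))^{-n}$. For a regular sequence and large $m$, the $b_L(w+1)$ elements of
\[
Y=\{Zi+i':0\le i<b_L,\ 0\le i'\le w\}
\]
are distinct modulo each $m_k$. In the group $\prod_{k\le n}\Z/m_k\Z$, translate $Y^n$ by $(um_K,\ldots,um_K)$ for $u=0,\ldots,\lfloor\gamma m^n\rfloor$. The sizes of the translates add up to more than $m^n$, so those for some $u>u'$ intersect. Then $\delta=(u-u')m_K$ satisfies the hypothesis of Lemma \ref{adv}.
\end{IEEEproof}

\section{A Robust Generalized CRT with One Adaptive Modulus}\label{sec4}

In this section, $m_1<\cdots<m_n$ are the $n$ largest primes not exceeding $m$, and $P=m_1\cdots m_n$. By the prime number theorem, $m_k=(1-o(1))m$. Only $x=m_K$ depends on the observations.

\subsection{A Condition for Robust Reconstruction}

For $k\le n$, define from the observation $\tilde R_k$ the set
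\begin{equation}\label{H}
H_k=\{h\in\Z:\ |Mh-(r-r')|\le4\tau\ \text{for some } r,r'\in\tilde R_k\}.
\end{equation}
It is symmetric and contains $0$.

\begin{lemma}\label{shape}
The set $H_k$ has at most
\begin{equation}\label{J}
J=\lfloor4\tau/M\rfloor+\tbinom L2\big(\lfloor8\tau/M\rfloor+1\big)
\end{equation}
positive elements. If $\tau<M/(4L)$, there is a real $c_k$ at distance more than $2\tau$ from $\tilde R_k+M\Z$, and then
\begin{equation}\label{E}
H_k\subseteq E_k-E_k,\qquad\text{where } E_k=\{\lfloor(r-c_k)/M\rfloor:r\in\tilde R_k\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The pairs with $r=r'$ give $\lfloor4\tau/M\rfloor$ positive elements. Each other unordered pair gives the integers in an interval of length $8\tau/M$, together with their negatives. This proves the first claim.

If $4L\tau<M$, then $L$ closed arcs of length $4\tau$ do not cover $\R/M\Z$, so $c_k$ exists. Each $r\in\tilde R_k$ has the form $c_k+Me+\phi$ with $e\in E_k$ and $2\tau<\phi<M-2\tau$. Write $r'$ in the same way. The inequality in (\ref{H}) gives $M|h-(e-e')|\le4\tau+|\phi-\phi'|<M$, so $h=e-e'$.
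\end{IEEEproof}

\begin{lemma}\label{decode}
Suppose that no multiple $\delta$ of $m_K$ with $0<M\delta<D+2\tau$ belongs to $H_k+m_k\Z$ for all $k\le n$. If $\mathcal A\subseteq\Z_D$, then for each $l$ there is exactly one $y\in[-\tau,D-1+\tau]$ that is congruent to $\tilde r_{l,K}$ modulo $M_K$ and lies within $2\tau$ of $\tilde R_k+M_k\Z$ for all $k\le n$. It equals $N_l+\Delta r_{l,K}$.
\end{lemma}

\begin{IEEEproof}
The number $N_l+\Delta r_{l,K}$ has these properties. If $y>y'$ both have them, then $y-y'=M\delta<D+2\tau$ with $m_K\mid\delta$. For each $k\le n$, there are $r,r'\in\tilde R_k$ and $i\in\Z$ with $|M(\delta-im_k)-(r-r')|\le4\tau$. Thus $\delta\in H_k+m_k\Z$ for all $k\le n$, a contradiction.
\end{IEEEproof}

Under this condition, each element of $\tilde R_K$ can be unfolded separately into an estimate with error at most $\tau$.

\textbf{Remark.} Counting bad primes, as in \cite{fks}, \cite{garg}, gives a weaker but non-asymptotic result. Let $V$ be a positive integer with $VP\le(m/2)^{K+1}$. At most $(2J+1)^nV$ integers in $[1,VP]$ lie in all the sets $H_k+m_k\Z$, and each has at most $K$ prime factors above $m/2$. So if $(m/2,m]$ contains more than $K(2J+1)^nV$ primes, one of them meets the condition of Lemma \ref{decode} for $D\le MVP-2\tau$. This range has order $Mm^K/\log m$.

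\subsection{The Largest Adaptive Dynamic Range}

For $x$ co-prime to $P$, let $\theta_k(x)$ be the inverse of $xP/m_k$ modulo $m_k$, divided by $m_k$. Put $\theta(x)=(\theta_1(x),\ldots,\theta_n(x))$. The CRT formula shows that, for $u\in\Z$ and $g\in\Z^n$,
\begin{equation}\label{crt}
xu\equiv g_k\pmod{m_k}\ \text{ for all }k\le n
\quad\Longrightarrow\quad u/P\equiv g\cdot\theta(x)\pmod1 .
\end{equation}
Call $g$ \emph{nontrivial} if $m_k\nmid g_k$ for some $k$. Call $x$ \emph{$\gamma$-separating} for $H_1,\ldots,H_n$ if $\|h\cdot\theta(x)\|\ge\gamma$ for every nontrivial $h\in H_1\times\cdots\times H_n$.

Fix $0<\epsilon<1$ and let $\mathcal X$ be the set of integers in $((1-\epsilon)m,m_1)$. They are all co-prime to $P$, and $|\mathcal X|=(\epsilon+o(1))m$. Write $\e(y)=\exp(2\pi\mathrm jy)$, where $\mathrm j=\sqrt{-1}$. We use the following result of Bourgain and Garaev \cite[Theorem 5]{bg}. For every small fixed $c>0$, large $q$, and $N>q^c$,
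\begin{equation}\label{BG}
\max_{\gcd(a,q)=1}\Big|\sum_{1\le x\le N,\ \gcd(x,q)=1}\e(a\bar x/q)\Big|
<\frac{(\log\log q)^{O(1)}}{(\log q)^{1/2}}\,N .
\end{equation}
Here $\bar x$ is the inverse of $x$ modulo $q$, and the implied constant depends only on $c$.

\begin{lemma}\label{weyl}
Uniformly over all nontrivial $g\in\Z^n$, we have $\sum_{x\in\mathcal X}\e(g\cdot\theta(x))=o(|\mathcal X|)$.
\end{lemma}

\begin{IEEEproof}
Let $I=\{k:m_k\nmid g_k\}$ and $q=\prod_{k\in I}m_k$, so that $m_1\le q\le m^n$. Let $p_k$ be the inverse of $P/m_k$ modulo $m_k$, and put $a=\sum_{k\in I}g_kp_kq/m_k$. Then $g\cdot\theta(x)\equiv a\bar x/q\pmod1$, and $\gcd(a,q)=1$ because the $m_k$ are distinct primes. The sum is the difference of the sums in (\ref{BG}) with $N=m_1-1$ and $N=\lfloor(1-\epsilon)m\rfloor$. Both lengths exceed $q^{1/K}$ for large $m$, so both sums are $o(m)$.
\end{IEEEproof}

The elements of $H_k$ can be as large as $m$, so it is not enough to bring $\theta(x)$ close to a well-chosen point. The uniformity in Lemma \ref{weyl} lets us control all the products $h_k\theta_k(x)$ together.

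\begin{lemma}\label{many}
Consider either of the following families, with a fixed $\gamma$ as indicated:

\noindent 1) the sets $E-E$ with $E\subset\Z$ and $1\le|E|\le L$, and $0<\gamma<\mu_{L,K}$;

\noindent 2) the symmetric sets of integers containing $0$ with at most $J$ positive elements, and $0<\gamma<\kappa_{J,K}$.

\noindent There is $\rho>0$ such that, for all large $m$ and all $H_1,\ldots,H_n$ in the family, at least $\rho|\mathcal X|$ elements of $\mathcal X$ are $\gamma$-separating.
\end{lemma}

The proof is given in Appendix B. We can now state the main result.

\begin{theorem}\label{main}
Fix $L,K\ge2$, $M$, and $\tau$, and let $m\to\infty$.

\noindent 1) If $\tau<M/(4L)$, then
\[
\Da_L(m,\tau)=(\mu_{L,K}+o(1))\,Mm^K .
\]
2) For every $\tau\ge0$,
\[
\big((L^2-L+1)(1+8\tau/M)\big)^{1-K}-o(1)\le\frac{\Da_L(m,\tau)}{Mm^K}
\le\big(b_L(1+\lfloor\tau/M\rfloor)\big)^{1-K}+o(1).
\]
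The two constants in 2) differ by a factor of at most $36^{K-1}$. In both parts, the lower bound is attained with $m_1,\ldots,m_{K-1}$ fixed in advance.
\end{theorem}

\begin{IEEEproof}
The upper bounds are Theorem \ref{upper}. Fix a positive $\gamma<\mu_{L,K}$ in 1), and a positive $\gamma<\kappa_{J,K}$ in 2), with $J$ as in (\ref{J}). By Lemmas \ref{shape} and \ref{many}, for large $m$ and any first $n$ observations, some $x\in\mathcal X$ is $\gamma$-separating for the sets (\ref{H}). Let $m_K$ be the largest such $x$.

Suppose that $\delta=xu>0$ satisfies $\delta\equiv h_k\pmod{m_k}$ with $h_k\in H_k$ for all $k\le n$. If $h$ is nontrivial, then (\ref{crt}) gives $\|u/P\|\ge\gamma$. Otherwise $P\mid u$. In both cases $u\ge\gamma P$. By Lemma \ref{decode}, the scheme is robust on $\Z_D$ whenever
\[
D\le\gamma(1-\epsilon)MmP-2\tau .
\]
Now $P=(1-o(1))m^n$, and $\epsilon$ and $\gamma$ are arbitrary. This proves 1), and it proves for every $\tau$ that
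\begin{equation}\label{kap}
\Da_L(m,\tau)\ge(\kappa_{J,K}-o(1))Mm^K .
\end{equation}
Since $2J+1\le(L^2-L+1)(1+8\tau/M)$, part 2) follows from Lemma \ref{const}. Finally, $L^2-L+1\le4b_L$ and $1+8\tau/M\le9(1+\lfloor\tau/M\rfloor)$.
\end{IEEEproof}

Together with Lemma \ref{const}, this gives the adaptive counterpart of (\ref{d}).

\begin{corollary}\label{two}
For fixed $K\ge2$, $M$, and $\tau<M/8$, we have $\Da_2(m,\tau)=(2^{1-K}+o(1))Mm^K$.
\end{corollary}

\subsection{A Closed-Form Algorithm for Two Integers}\label{alg}

Let $L=2$ and $\tau<M/8$. Write the sets in (\ref{E}) as $E_k=\{e_k,e_k+a_k\}$, where $a_k$ may be $0$, and let $I=\{k:m_k\nmid a_k\}$. Fix $0<\eta<2^{-K}/n$. We choose $m_K=x$ so that
\begin{equation}\label{select}
\|a_k\theta_k(x)-2^{-k}\|\le\eta,\qquad k\in I .
\end{equation}
By Lemma \ref{weyl} and Weyl's criterion, the points $(a_k\theta_k(x))_{k\in I}$, $x\in\mathcal X$, become equidistributed modulo $1$, uniformly in the $a_k$. So a proportion $(2\eta)^{|I|}+o(1)$ of $\mathcal X$ satisfies (\ref{select}). Assume that
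\begin{equation}\label{range}
D<M_K\big((2^{1-K}-2n\eta)P-4\big).
\end{equation}
For small $\epsilon$ and $\eta$, this approaches the range in Corollary \ref{two}.

Let $r=\tilde r_{l,K}$, and write $y=N_l+\Delta r_{l,K}=r+M_Kv$ with $v\in\Z$. Modulo $M_k$, the number $y$ is within $2\tau$ of $\tilde r_{l,k}$. By the choice of $c_k$,
\[
\lfloor(r-c_k)/M\rfloor+xv=\lfloor(y-c_k)/M\rfloor\equiv e_k+\beta_ka_k\pmod{m_k}
\]
for some $\beta_k\in\{0,1\}$, where we take $\beta_k=0$ for $k\notin I$. These bits are the unknown correspondence. By (\ref{crt}),
\begin{equation}\label{v}
\frac vP\equiv z+\sum_{k=1}^n\beta_ka_k\theta_k(x)\pmod1,\qquad
z=\sum_{k=1}^n\Big(e_k-\Big\lfloor\frac{r-c_k}M\Big\rfloor\Big)\theta_k(x).
\end{equation}
Put $v_0=D/(2M_K)$. Since $-1\le v<2v_0+1$, conditions (\ref{select}) and (\ref{range}) give
\[
\Big\|\frac{v_0}P-z-\sum_{k=1}^n\beta_k2^{-k}\Big\|\le\frac{v_0+2}P+n\eta<2^{-K}.
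\]
Hence one rounding reveals all the bits:
\begin{equation}\label{bits}
\sum_{k=1}^n\beta_k2^{n-k}=\big\langle[2^n(v_0/P-z)]\big\rangle_{2^n}.
\end{equation}
Then (\ref{v}) determines $v$, because $-1\le v<P-1$.

\noindent\textbf{Adaptive Robust Generalized CRT for Two Integers}

\noindent\textbf{Step 1} Observe $\tilde R_1,\ldots,\tilde R_n$, and compute $c_k$, $e_k$, and $a_k$ from Lemma \ref{shape}.

\noindent\textbf{Step 2} Find $x$ satisfying (\ref{select}), and observe $\tilde R_K$ with $M_K=Mx$.

\noindent\textbf{Step 3} For each $r\in\tilde R_K$, compute $z$ and obtain the bits $\beta_k$ from (\ref{bits}).

\noindent\textbf{Step 4} Obtain $v$ from (\ref{v}) and output $r+M_Kv$.

Steps 3 and 4 take $O(K)$ arithmetic operations. They are correct for moduli of any size whenever (\ref{select}) and (\ref{range}) hold.

\textbf{Example 1.} Let $K=3$, $M=100$, $\tau=11$, and $m=31$, so that $m_1=29$, $m_2=31$, and $P=899$. With the fixed choice $m_3=30$, the range from (\ref{d}) is $Md=90100$. The pair $\{123450,399150\}$ lies beyond it, and has the same three residue sets as $\{129450,393150\}$.

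Suppose that the first pair produces $\tilde R_1=\{1661,1842\}$ and $\tilde R_2=\{2357,2540\}$. With $c_1=c_2=0$, we get $e_1=16$, $e_2=23$, and $a_1=a_2=2$. For $x=27$ we have $\theta(x)=(7/29,4/31)$. Thus (\ref{select}) holds with $\eta=1/58$, and (\ref{range}) allows $D=420000$. Suppose that $\tilde R_3=\{1944,2259\}$. For $r=1944$, we find $z=-187/899$, $(\beta_1,\beta_2)=(0,1)$, and $v=45$. For $r=2259$, we find $z=-1186/899$, $(\beta_1,\beta_2)=(1,0)$, and $v=147$. The estimates are $123444$ and $399159$.

\section{The Error Bound and the Amount of Feedback}\label{sec5}

For two moduli, the bound $M/8$ of \cite{li} is an exact threshold of the adaptive problem.

\begin{theorem}\label{K2}
Let $K=2$, fix $M$ and $\tau$, and let $m\to\infty$.

\noindent 1) If $\tau<M/8$, then $\Da_L(m,\tau)/(Mm^2)$ tends to $1/2$, $1/4$, and $1/7$ for $L=2$, $3$, and $4$, respectively.

\noindent 2) If $8\mid M$ and $M/8\le\tau<M/4$, then $\Da_2(m,\tau)/(Mm^2)$ tends to $1/3$.
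\end{theorem}

The proof is given in Appendix C.

In practice, the last sampler may offer only a short list of rates. A \emph{$B$-rate scheme} is an adaptive scheme in which $m_1,\ldots,m_n$ are arbitrary but fixed in advance, and $m_K$ takes at most $B$ values.

\begin{theorem}\label{menu}
Let $L=2$, and fix $K\ge2$, $M$, and $\tau<M/8$.

\noindent 1) For each fixed $0<c<2^{1-K}$ and all large $m$, some $B$-rate scheme with $B=O(\log m)$ is robust on $\Z_D$ with $D\ge cMm^K$.

\noindent 2) If a $B$-rate scheme is robust on $\Z_D$, then $D\le M\big(m^{K-(K-1)/B}+3m^{K-1}\big)$.
\end{theorem}

By 2), the range $cMm^K$ requires $B\ge(K-1-o(1))\log m/\log(1/c)$. Thus, for $0<c<2^{1-K}$, the least number of bits that must be sent to the last sampler is $\log_2\log m+O(1)$.

\begin{IEEEproof}
1) Use the algorithm of Section \ref{alg} with small $\epsilon$ and $\eta$. Condition (\ref{select}) depends on the observations only through the $a_k$ modulo $m_k$, which leaves $P$ cases. For large $m$, each case is served by a proportion at least $\eta^n$ of $\mathcal X$. By averaging, for any collection of cases, some $x$ serves a proportion at least $\eta^n$ of them. Repeating this choice, we serve all cases with at most $1+\eta^{-n}\ln P$ values.

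2) Let $\Lambda=\lcm(m_1,\ldots,m_n)$ and $U=\lfloor\Lambda^{1-1/B}\rfloor$. Let $x_1,\ldots,x_b$ be those values $x$ of $m_K$ for which $\Lambda\nmid xu$ for all $1\le u\le U$. If $b=0$, put $a=0$. If $b\ge1$, then $(U+1)^b>\Lambda^{b-1}$, so the pigeonhole principle gives integers $|u_i|\le U$, not all zero, and an integer $a$ with
\[
x_1u_1\equiv\cdots\equiv x_bu_b\equiv a\pmod\Lambda .
\]
Some $u_i$ is nonzero, so $a\not\equiv0$, and hence all the $u_i$ are nonzero. In either case, every value of $m_K$ has a multiple $\delta$ with $0<\delta\le mU$ that is congruent to $0$, $a$, or $-a$ modulo $\Lambda$.

Give the scheme the first $n$ residue sets of $\{0,Ma\}$, and take $\delta$ for the $m_K$ that it chooses. Choose $Q_1\in[0,\Lambda)$ and $Q_2\in[\delta+2\Lambda,\delta+3\Lambda)$ with $\{Q_1,Q_2\}\equiv\{0,a\}\pmod\Lambda$, and with $Q_2-Q_1\equiv\delta$ if $\delta\not\equiv0$. Then $M\{Q_1,Q_2\}$ has the same $K$ residue sets as the $2$-set $M\{Q_1,Q_2-\delta\}$ if $\delta\equiv0$, and as the $2$-set $M\{Q_1+\delta,Q_2-\delta\}$ otherwise. The largest elements differ by at least $M>2\tau$, so the sets are confusable. Hence $D\le M(mU+3\Lambda)$, and $\Lambda\le m^n$ completes the proof.
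\end{IEEEproof}

\section{Conclusion}\label{sec6}

We determined the asymptotic dynamic range of the robust generalized CRT with adaptive moduli, for a fixed number of samplers and error bounds below $M/(4L)$. For two integers, tuning one sampler raises the range from at most $2Mm^{\lceil K/2\rceil}$ to $(2^{1-K}+o(1))Mm^K$, with the same error bound $M/8$, and no adaptive scheme has a larger constant. Our proof of the constant gives no practical bound on how large $m$ must be. We have evaluated $\mu_{L,K}$ only for $L=2$ and for $K=2$, $L\le4$, and it remains open whether $M/8$ is a threshold when $K\ge3$.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{adv}}

\begin{IEEEproof}
Fix a scheme and let $m$ be large. Whenever it chooses $m_k$, answer with $\tilde R_k=MZE_k$ modulo $M_k$. Stop, without answering, at the first $j$ for which $m_1,\ldots,m_j$ is not regular or $j=K$. Since $Z>2w$ and $m$ is large, distinct elements of $ZE_k$ are more than $2w$ apart modulo $m_k$ for every $k<j$.

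\noindent\textbf{Case 1:} $m_1,\ldots,m_j$ is not regular.

If $j=1$, put $Q_l=l-1$. Otherwise, list $E_k=\{e_{1,k},\ldots,e_{L,k}\}$ and choose $Q_l\in[0,m^n)$ with $Q_l\equiv Ze_{l,k}\pmod{m_k}$ for all $k<j$. The $Q_l$ are distinct. Run the scheme to its end on $\mathcal A=M\{Q_1,\ldots,Q_L\}$ without errors. Its first $j$ choices are $m_1,\ldots,m_j$. Either one of them is at most $\gamma m$, or two of them have a gcd larger than $1/\gamma$. Therefore
\[
\Lambda=\lcm(m_1,\ldots,m_K)\le\gamma m^K .
\]
Add $M\Lambda\lfloor\gamma m^K/\Lambda\rfloor\ge M\gamma m^K/2>2\tau$ to the largest element of $\mathcal A$. No remainder changes, so the resulting set is confusable with $\mathcal A$. Both sets lie in $[0,M(\gamma m^K+m^n))$.

\noindent\textbf{Case 2:} $j=K$ and $m_1,\ldots,m_K$ is regular.

Take $\delta$, $h_k$, and $w_k$ from (\ref{delta}). List each $E_k$ so that $e_{2,k}-e_{1,k}=h_k$ whenever $h_k\ne0$. Choose integers $Q_l\equiv Ze_{l,k}\pmod{m_k}$, $k\le n$, with
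\[
Q_2\in[\delta+2m^n,\delta+3m^n),\qquad Q_l\in[0,m^n)\quad(l\ne2),
\]
and put
\[
\mathcal A=M\{Q_1,Q_2,Q_3,\ldots,Q_L\},\qquad
\mathcal B=M\{Q_1+\delta,Q_2-\delta,Q_3,\ldots,Q_L\}.
\]
The set $\mathcal A$ produces the given answers without errors. Modulo $m_k$, the pair $(Q_1+\delta-w_k,\ Q_2-\delta+w_k)$ equals $(Q_1,Q_2)$ if $h_k=0$, and equals $(Q_2,Q_1)$ otherwise. So $\mathcal B$ produces the same answers with errors at most $Mw\le\tau$. It has $L$ elements, since modulo $m_1$ the integers listed for it are within $w$ of different elements of $ZE_1$. As $m_K\mid\delta$, the last residue sets also agree.

The largest elements of $\mathcal A$ and $\mathcal B$ differ by at least $M\min\{\delta,m^n\}\ge M\gamma m>2\tau$. Hence the sets are confusable, and both lie in $[0,M(\gamma m^K+3m^n))$.
\end{IEEEproof}

\subsection*{B. Proof of Lemma \ref{many}}

\begin{IEEEproof}
Each family consists exactly of the sets $\Phi\cdot f=\{\phi\cdot f:\phi\in\Phi\}$, $f\in\Z^s$, for a fixed finite set $\Phi\subset\Z^s$. For the first family, $s=L$ and $\Phi$ is the set of differences of unit vectors, including $0$. For the second, $s=J$ and $\Phi$ consists of $0$, the unit vectors, and their negatives.

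Suppose that the lemma fails. Then there are a sequence $m\to\infty$ and vectors $f_k=f_k(m)\in\Z^s$ such that the proportion of $\gamma$-separating $x\in\mathcal X$ for the sets $H_k=\Phi\cdot f_k$ tends to $0$. By a diagonal argument, pass to a subsequence along which, for each $k$ and each $c\in\Z^s$, the relation $m_k\mid c\cdot f_k$ is eventually always true or eventually always false. Let $W_k$ be the subgroup of those $c$ for which it is eventually true.

If $ic\in W_k$ for a nonzero integer $i$, then $c\in W_k$, because $m_k$ is a prime tending to infinity. So no $\phi\in\Phi\setminus W_k$ lies in the rational span of $W_k$. A rational vector space is not a finite union of proper subspaces. Hence there is $f'_k\in\Z^s$ with
\begin{equation}\label{lift}
c\cdot f'_k=0\quad(c\in W_k),\qquad\phi\cdot f'_k\ne0\quad(\phi\in\Phi\setminus W_k).
\end{equation}

Let $W=W_1\times\cdots\times W_n$, and let $G$ be the closed subgroup of $(\R/\Z)^{sn}$ annihilated by $W$. By duality, the Fourier coefficient of the Haar probability measure of $G$ at $c\in\Z^{sn}$ is $1$ for $c\in W$ and $0$ otherwise. Consider the points
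\[
z(x)=(\theta_1(x)f_1,\ldots,\theta_n(x)f_n)\in(\R/\Z)^{sn},\qquad x\in\mathcal X .
\]
For $c=(c_1,\ldots,c_n)$, we have $c\cdot z(x)=g\cdot\theta(x)$ with $g_k=c_k\cdot f_k$. If $c\in W$, the average of $\e(c\cdot z(x))$ over $\mathcal X$ is eventually $1$. If $c\notin W$, then $g$ is eventually nontrivial, and the average tends to $0$ by Lemma \ref{weyl}. Thus the distribution of $z(x)$ converges weakly to the Haar measure of $G$.

Let $\Omega$ be the open set of points $(z_1,\ldots,z_n)\in(\R/\Z)^{sn}$ with
\[
\Big\|\sum_k\phi_k\cdot z_k\Big\|>\gamma\qquad\text{for all }(\phi_1,\ldots,\phi_n)\in\Phi^n\setminus W .
\]
The sets $\Phi\cdot f'_k$ belong to the family, so $\lambda(\Phi\cdot f'_1,\ldots,\Phi\cdot f'_n)>\gamma$. Let $\theta'$ attain this maximum. By (\ref{lift}), the point $(\theta'_1f'_1,\ldots,\theta'_nf'_n)$ lies in $G\cap\Omega$. Hence $G\cap\Omega$ has positive Haar measure. By weak convergence, the proportion of $x\in\mathcal X$ with $z(x)\in\Omega$ has a positive lower limit.

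For large $m$, every nontrivial $h\in\prod_kH_k$ has the form $(\phi_k\cdot f_k)_k$ with $(\phi_k)_k\in\Phi^n\setminus W$. So every $x$ with $z(x)\in\Omega$ is $\gamma$-separating, which is a contradiction.
\end{IEEEproof}

\subsection*{C. Proof of Theorem \ref{K2}}

\begin{IEEEproof}
1) The case $L=2$ is Corollary \ref{two}. For $L=3,4$, formula (\ref{J}) gives $J=\binom L2$, and the result follows from (\ref{kap}), Theorem \ref{upper}, and Lemma \ref{const}.

2) Here $J=2$, so (\ref{kap}) and Lemma \ref{const} give the lower bound. For the upper bound, answer a scheme's first modulus with $\tilde R_1=\{0,3M/2\}$ modulo $M_1$, and let $m_2$ be its next choice. Two of the numbers $um_2$, $0\le u\le\lceil m_1/3\rceil$, are less than $3$ apart modulo $m_1$. So some multiple $\delta$ of $m_2$ satisfies
\[
0<\delta\le m\lceil m/3\rceil,\qquad\delta\equiv h\pmod{m_1},\qquad|h|\le2 .
\]
Write $\{\alpha_1,\alpha_2\}=\{0,3M/2\}$. If $h=0$, put $\xi=0$. Otherwise, order the two numbers so that $\alpha_2-\alpha_1$ has the sign of $h$, and put
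\[
\xi=(\alpha_2-\alpha_1-Mh)/4=\pm M/8 .
\]
Choose integers $N_1\in[0,M_1)$ and $N_2\in[M\delta+2M_1,M\delta+3M_1)$ with
\[
N_1\equiv\alpha_1+\xi,\qquad N_2\equiv\alpha_2-\xi\pmod{M_1}.
\]
Let $\sigma=M\delta+2\xi$, $\mathcal A=\{N_1,N_2\}$, and $\mathcal B=\{N_1+\sigma,N_2-\sigma\}$.

Modulo $M_1$, we have $\sigma\equiv0$ if $h=0$, and $\sigma\equiv N_2-N_1$ otherwise. Hence $\mathcal A$ and $\mathcal B$ have the same two remainders modulo $M_1$, which are distinct because $N_1\not\equiv N_2\pmod M$. Both sets can produce $\tilde R_1$ with errors of size $|\xi|\le\tau$. With errors of the same size, both can produce $\{N_1+\xi,N_2-\xi\}$ modulo $M_2$. Their largest elements differ by
\[
\min\{\sigma,\ N_2-N_1-\sigma\}\ge3M/4>2\tau .
\]
Therefore they are confusable, and $\Da_2(m,\tau)\le Mm(\lceil m/3\rceil+3)$.
\end{IEEEproof}

\end{document}
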